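# A Short Proof of Worst-Case Demand Generation for Robust Inventory Routing

Claude

*Autonomous unpublished manuscript*

We consider the problem of maximizing a linear combination of convex non-increasing functions of daily temperatures, where the temperatures lie in intervals of equal width and their net deviation obeys a symmetric budget. The main theorem of Bertsimas, Gupta and Tay's work on robust and adaptive inventory routing states that their algorithm OPT-TEMP solves this problem exactly. We give a short, self-contained proof for coefficients of either sign and every positive budget, after making two necessary corrections to the printed pseudocode. In the main case, we shift the daily functions vertically and replace them by their pointwise maximum. This one function has a superadditive extension, and optimality follows from a single chain of inequalities.

*Key words*: robust optimization, inventory routing, worst-case demand, convex maximization, superadditivity

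## 1. Introduction

A heating oil supplier who wants to avoid stockouts needs to know which plausible sequence of temperatures is the worst for a given delivery plan. In the model of Bertsimas et al. (2016), each day's demand is a convex non-increasing function of that day's temperature. Finding the worst case means maximizing a weighted sum of these demands, and this sum is in general neither convex nor concave. Theorem 1 of that paper asserts that the algorithm OPT-TEMP finds a global maximizer.

Our contributions are the following:

1) **A simpler proof.** We compare the output of the algorithm directly with an arbitrary feasible point. The main case needs no structural description of optimal solutions, no sequence of exchanges between days and no analysis of a greedy subproblem. We use no result from the literature.

2) **An exact statement.** The printed pseudocode has an off-by-one error in its tests and a misprinted formula for the gain in its last step. Read literally, it can return an infeasible or suboptimal vector. We prove the theorem, with no added hypothesis, for the algorithm that its authors describe in words. Appendix A lists the two corrections and shows that each is needed.

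Section 2 reviews earlier work and the ideas we borrow. Section 3 gives the problem, the algorithm and the proof, and Section 4 concludes.

## 2. Related Work

The closest work is Bertsimas et al. (2016), to whom the algorithm and the theorem are due. Theirs is the only earlier proof we know. After checking feasibility, it narrows down the form of an optimal solution in four stages. An exchange between days of opposite sign shows that one sign class can be put at its bounds, and a counting argument determines which one. A second exchange argument leaves at most one temperature strictly between its bounds. Finally, for each choice of this exceptional day, a greedy solution for the other days is matched with a candidate examined by the algorithm.

The main case is an instance of the concave knapsack problem (Moré and Vavasis (1991)). The textbook way to shorten the argument is to quote the fact that a convex function on a polytope is maximized at a vertex (Rockafellar (1970), Section 32), and then to classify the vertices. This replaces the third stage and leaves the others. In our treatment of the main case, one upper bound replaces all four. We keep only the two-point convexity inequality behind Eqs. (14)–(15) of Bertsimas et al. (2016), which we apply to a single function of one variable.

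The ingredients of our bound are classical. The shifts $(\Delta_t-\lambda)^+$ used below are the familiar dual variables for a budget of uncertainty (Bertsimas and Sim (2003)). A linear price on the budget can leave a duality gap in separable non-convex problems (Udell and Boyd (2016)), and the idea of using a superadditive price instead comes from integer programming (Gomory and Johnson (1972), Wolsey (1981)). Superadditive extensions from an interval were studied by Bruckner (1960), and the one-function inequality we obtain is a special case of the majorization inequality (Karamata (1932)). What we add is the observation that the best gain in the last step of OPT-TEMP, viewed as a function of the leftover budget, is itself a price function that proves optimality.

## 3. Problem Formulation

### 3.1. The Uncertainty Set

Let $[T]=\{1,\dots,T\}$ be the set of days. We are given mean temperatures $\bar{\boldsymbol\tau}\in\mathbb R^T$, parameters $\sigma,\Gamma>0$, coefficients $\boldsymbol a\in\mathbb R^T$ and convex non-increasing functions $d_t:\mathbb R\to\mathbb R$. Writing $G=\Gamma\sqrt T\sigma$, we want to maximize $\sum_{t=1}^T a_td_t(\tau_t)$ over

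$$
\mathcal U_\tau=\Big\{\boldsymbol\tau:\ \Big|\sum_{t=1}^T(\tau_t-\bar\tau_t)\Big|\le G,\quad |\tau_t-\bar\tau_t|\le3\sigma\ \ \forall t\in[T]\Big\}.
$$

Let $n$ be the number of days with $a_t\ge0$, and let

$$
\Delta_t=a_t\big(d_t(\bar\tau_t-3\sigma)-d_t(\bar\tau_t+3\sigma)\big).
$$

We renumber the days so that those with $a_t\ge0$ come first and $\Delta_1\ge\dots\ge\Delta_n$. This is the sorting step of OPT-TEMP. In the notation of Bertsimas et al. (2016), $T_1=[n]$ and $T_2=[T]\setminus[n]$. All ties may be broken arbitrarily, and $z^+=\max(z,0)$.

### 3.2. Generating the Worst Case

**Summary of algorithm:** If most coefficients are negative, the algorithm makes the first $n$ days as cold as possible and maximizes the remaining objective, which is concave. Otherwise it starts from the warmest temperatures and fully cools days $1,2,\dots$ in turn, for as long as the budget allows. It then gives any leftover budget to the best day $q$. If day $q$ was already fully cooled, the next day in the order takes its place. The variable $F$ records the net deviation $\sum_t(\tau_t-\bar\tau_t)$ during the loop.

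> **Algorithm 1: OPT-TEMP** (with the corrections of Appendix A)
>
> 1. If $n<T/2$, return a maximizer of the objective over $\mathcal U'=\{\boldsymbol\tau\in\mathcal U_\tau:\tau_t=\bar\tau_t-3\sigma\ \ \forall t\in[n]\}$.
> 2. Set $\tau_t=\bar\tau_t+3\sigma$ for all $t$, $F=3T\sigma$ and $k=1$.
> 3. While $F+G\ge6\sigma$ and $k\le n$: decrease $\tau_k$ and $F$ by $6\sigma$, then increase $k$ by 1.
> 4. If $F+G>0$ and $k\le n$: choose $q\in[n]$ maximizing $D(q,k,F)$, set $\tau_q=\bar\tau_q+3\sigma-(F+G)$, and if $q<k$ also set $\tau_k=\bar\tau_k-3\sigma$.
> 5. Return $\boldsymbol\tau$.

Here $D(q,k,F)$ is the change in the objective when Step 4 is carried out with day $q$:

$$
D(q,k,F)=a_q\big(d_q(\bar\tau_q+3\sigma-F-G)-d_q(\bar\tau_q+3\sigma)\big)-(\Delta_q-\Delta_k)^+. \tag{1}
$$

By the sorting, the last term vanishes for $q\ge k$. For $q<k$ it accounts for giving up $\Delta_q$ and gaining $\Delta_k$.

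**Theorem 1.** *For all data as in Section 3.1, the output of Algorithm 1 belongs to $\mathcal U_\tau$ and maximizes $\sum_{t=1}^Ta_td_t(\tau_t)$ on this set.*

*Proof:* Substitute $\tau_t=\bar\tau_t+3\sigma-6\sigma x_t$, and put

$$
B=\frac T2+\frac G{6\sigma},\qquad f_t(s)=a_t\big(d_t(\bar\tau_t+3\sigma-6\sigma s)-d_t(\bar\tau_t+3\sigma)\big).
$$

Up to an additive constant, the problem is to maximize $f(\boldsymbol x)=\sum_tf_t(x_t)$ subject to

$$
\boldsymbol x\in[0,1]^T,\qquad T-B\le\sum_{t=1}^Tx_t\le B.
$$

We have $f_t(0)=0$ and $f_t(1)=\Delta_t$. For $t\le n$, $f_t$ is convex and non-decreasing. For $t>n$, it is non-increasing, and hence non-positive on $[0,1]$. Since $F+G=6\sigma(B-\sum_tx_t)$, Step 3 sets the first $\min(n,\lfloor B\rfloor)$ coordinates to 1 and leaves the others at 0. Let $\boldsymbol x^*$ denote the output.

**Case (i) $n<T/2$:** Given a feasible $\boldsymbol x$, each vector $(1,\dots,1,\theta x_{n+1},\dots,\theta x_T)$ with $\theta\in[0,1]$ has value at least $f(\boldsymbol x)$, by monotonicity. Its coordinate sum is $n\le B$ at $\theta=0$ and at least $T-B$ at $\theta=1$, so it is feasible for some $\theta$. Thus every feasible point is matched or improved by a point of $\mathcal U'$, the set over which Step 1 maximizes.

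**Case (ii) $T/2\le n\le B$:** The output consists of $n$ ones followed by zeros. It is feasible, and it maximizes each term of $f$ separately.

**Case (iii) $n>B$:** Write $B=m+r$ with $m=\lfloor B\rfloor$, so that Step 3 ends with $k=m+1\le n$. Define

$$
\lambda=\Delta_{m+1},\qquad p_t=(\Delta_t-\lambda)^+,\qquad h(s)=\max_{t\in[n]}\big(f_t(s)-p_t\big)\quad(0\le s\le1).
$$

The function $h$ is convex and non-decreasing, being a maximum of such functions. Also $h(0)=0$ and $h(1)=\lambda$, both maxima being attained at $t=m+1$.

By Eq. (1), $D(q,k,F)=f_q(r)-p_q$, so Step 4 gains exactly $h(r)$. This also holds when $r=0$, where the step is skipped. The output has $m$ coordinates equal to 1, one more equal to $r$ and the rest equal to 0. It is therefore feasible, and

$$
f(\boldsymbol x^*)=\sum_{t=1}^m\Delta_t+h(r)=\sum_{t=1}^np_t+m\lambda+h(r). \tag{2}
$$

Extend $h$ to a non-decreasing function on $[0,\infty)$ by the rule $h(s+1)=h(s)+\lambda$. We claim that

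$$
h(u)+h(v)\le h(u+v)\qquad\forall u,v\ge0. \tag{3}
$$

Adding 1 to $u$ or $v$ adds $\lambda$ to both sides, so we may assume $u,v\in[0,1]$. Let $(y,z)=(0,u+v)$ if $u+v\le1$, and $(y,z)=(u+v-1,1)$ otherwise. Then $u,v\in[y,z]\subseteq[0,1]$ and $u+v=y+z$, so $u=\alpha y+(1-\alpha)z$ and $v=(1-\alpha)y+\alpha z$ for some $\alpha\in[0,1]$. Convexity gives $h(u)+h(v)\le h(y)+h(z)=h(u+v)$, as claimed.

Now let $\boldsymbol x$ be any feasible point. We drop the non-positive terms with $t>n$, and then use the definition of $h$, Eq. (3), monotonicity and Eq. (2), in that order:

$$
f(\boldsymbol x)\ \le\ \sum_{t=1}^n\big(p_t+h(x_t)\big)\ \le\ \sum_{t=1}^np_t+h\Big(\sum_{t=1}^nx_t\Big)\ \le\ \sum_{t=1}^np_t+h(B)\ =\ f(\boldsymbol x^*).\qquad\square
$$

## 4. Conclusion

We have proved that OPT-TEMP, with its misprints corrected, is exact under the original hypotheses. Two of the three cases need only monotonicity. In the third, the maximum that the algorithm computes in its last step defines a function $h$ that bounds the first $n$ days at once. Its superadditivity certifies optimality, and Eq. (2) gives the optimal value of the rescaled problem explicitly.

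## Appendix A: Corrections to the Printed Pseudocode

Apart from notation, Algorithm 1 differs from the pseudocode of Bertsimas et al. (2016) in two respects. Both examples below use $\sigma=1$, $\bar{\boldsymbol\tau}=\boldsymbol 0$ and $d_t(\tau)=-\tau$.

1. *The tests on $k$*: Steps 3 and 4 are printed with $k<|T_1|$, where we have $k\le n=|T_1|$. Since $k$ starts at 1, the strict test stops one day early. For $T=1$ and $a_1=\Gamma=1$, the printed code skips both steps and returns $\tau_1=3$, which lies outside $\mathcal U_\tau=[-1,1]$.

2. *The formula for $D$*: The text of that paper defines $D$ as the gain in the objective from making $q$ the exceptional day, and this gain is Eq. (1). The displayed formula agrees with it once we replace $\bar\tau_k$ by $\bar\tau_q$ in its first line, then $F$ by $F+G$ and $k$ by $k-1$ throughout. For $T=4$, $\Gamma=3/2$ and $\boldsymbol a=(4,3,2,1)$, the loop ends with $k=3$ and $F=0$. The printed formula gives the four days the scores $-18,-12,-6,0$. The resulting output $(-3,-3,3,0)$ has value 15, while the feasible vector $(-3,-3,0,3)$ has value 18.

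The first example never evaluates $D$, and the second never reaches $k=n$. Neither correction is therefore sufficient without the other.

## References

Bertsimas, Dimitris, Swati Gupta, Joel Tay. 2016. Scalable robust and adaptive inventory routing. Preprint, *Optimization Online* 2016/06/5497 (revised version).

Bertsimas, Dimitris, Melvyn Sim. 2003. Robust discrete optimization and network flows. *Mathematical Programming* **98** 49–71.

Bruckner, Andrew. 1960. Minimal superadditive extensions of superadditive functions. *Pacific Journal of Mathematics* **10** 1155–1162.

Gomory, Ralph E., Ellis L. Johnson. 1972. Some continuous functions related to corner polyhedra. *Mathematical Programming* **3** 23–85.

Karamata, Jovan. 1932. Sur une inégalité relative aux fonctions convexes. *Publications Mathématiques de l'Université de Belgrade* **1** 145–148.

Moré, Jorge J., Stephen A. Vavasis. 1991. On the solution of concave knapsack problems. *Mathematical Programming* **49** 397–411.

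Rockafellar, R. Tyrrell. 1970. *Convex Analysis*. Princeton University Press.

Udell, Madeleine, Stephen Boyd. 2016. Bounding duality gap for separable problems with linear constraints. *Computational Optimization and Applications* **64** 355–378. arXiv:1410.4158.

Wolsey, Laurence A. 1981. Integer programming duality: Price functions and sensitivity analysis. *Mathematical Programming* **20** 173–195.
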